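# Immersion and Invariance with Several Passive Joints: A Sharp Generic Bound on the Actuators Needed for a Lagrangian Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Yi generate oscillations in mechanical systems with one passive joint by making the actuated coordinates a function of the passive one, so that the remaining dynamics are Lagrangian. We determine how far this design extends to $d\ge2$ passive joints. With fewer than $(d-1)(d^2+d+2)/2$ actuators, an open and dense set of systems in their class admits no such function, even locally, except the constants, which lock the actuators. The bound is sharp. With that many actuators, a generic analytic system admits a local design at an equilibrium, with positive definite energy and prescribed linearized frequencies. Generically, two passive joints thus require four actuators, and three require fourteen. We also prove that no regular design of this kind balances an inverted pendulum with two or more links on a cart, whatever its masses and lengths.

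## I. Introduction

In the immersion and invariance (I&I) approach to orbital stabilization [2], feedback makes a plant reproduce a lower-dimensional oscillator, called the target. The map from the target into the plant must solve the Francis–Byrnes–Isidori (FBI) equations. Romero and Yi [1] solve them for systems with one passive coordinate $x$, on which alone the inertia depends. They impose a virtual holonomic constraint (VHC) $y=K(x)$ on the actuated coordinates and take an undamped mechanical system as the target. Its energy supplies both the periodic orbits and their boundedness argument. They leave several passive coordinates as a topic for future work.

For one passive joint, the reduced dynamics of every regular VHC are locally Lagrangian. The resulting integral underlies the method of [4], and the global obstructions are characterized in [5]. For several passive joints, the closest work is that of Consolini, Costalunga and Maggiore [6], who give necessary and sufficient conditions for a *given* VHC to have Lagrangian reduced dynamics. This leaves the designer's question of whether a system has *any* useful constraint of this kind. To our knowledge, the number of actuators needed for that has not been determined.

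Let $d\ge2$ be the number of passive joints and $m$ the number of actuators, and put
$$m_\star=\tfrac12(d-1)(d^2+d+2).$$
Our results concern constraints $y=K(x)$ and targets whose Lagrangian is kinetic minus potential energy.

- **C1** If $m<m_\star$, then for an open and dense set of smooth systems every local solution of the FBI equations has $K$ constant.
- **C2** If $m\ge m_\star$, an analytic system has a nonconstant local solution at an equilibrium unless its Taylor coefficients there satisfy a nontrivial polynomial equation. The linearized frequencies can be fixed in advance, and the closed loop is locally bounded.
- **C3** For the $d$-link pendulum on a cart, every regular solution leaves the upright position unstable. This happens even when the linearized design problem is solvable.

Section II formulates the problem and Section III proves C1 and C2. Section IV compares them with earlier work. Section V proves C3 and gives an example at the threshold. Section VI concludes, and the Appendix states the classical theorems we use.

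**Notation.** Smooth means $C^\infty$, and analytic means real analytic. Subscripts on $K$ and $\sigma$ denote partial derivatives. The gradient of $V$ in $x$ is $V_x$, and its Jacobian in $q$ is $V_{xq}$. The derivative along $v$ is $D_v$. Repeated upper and lower indices are summed. The $r$-jet of a function is its Taylor polynomial of degree $r$. For a matrix of full row rank, $L^+=L^\top(LL^\top)^{-1}$. We set $\ell=d(d-1)/2$, so that $m_\star=(d-1)(\ell+d+1)$.

## II. Mechanical systems and problem formulation

Let $q=\mathrm{col}(x,y)$ with $x\in\mathbb R^d$, $y\in\mathbb R^m$ and $n=d+m$. The plant is
$$M\ddot q+C(q,\dot q)\dot q+\nabla V(q)=\mathrm{col}(0,\tau).\tag{1}$$
We keep the structural assumption of [1].

**A1.** The inertia matrix $M=M^\top>0$ depends only on $x$.

Let $\omega=[M_{xx}\ \ M_{xy}]$ consist of the first $d$ rows of $M$. Define the $\mathbb R^d$-valued bilinear form
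$$\mathcal A(v,w)=\tfrac12\Big[(D_v\omega)w-(D_w\omega)v+\mathrm{col}_k\big(v^\top(\partial_{x_k}M)w\big)\Big].$$
After the collocated pre-feedback [3], the system becomes
$$\ddot y=u,\qquad \frac{d}{dt}(\omega\dot q)-\mathcal A(\dot q,\dot q)+V_x=0.\tag{2}$$

The target has Lagrangian $\frac12\dot\xi^\top g(\xi)\dot\xi-U(\xi)$. With $\Gamma^l_{ij}$ the Christoffel symbols of $g$ and $f=g^{-1}\nabla U$, its equations are
$$\ddot\xi^l=-\Gamma^l_{ij}\dot\xi^i\dot\xi^j-f^l.\tag{3}$$
Put $q=\sigma(\xi)$ and $p_i=\omega(\sigma)\sigma_i$. Along (3), the passive equation in (2) reads $E_{ij}\dot\xi^i\dot\xi^j+P=0$, where
$$E_{ij}=\partial_ip_j-\Gamma^l_{ij}p_l-\mathcal A(\sigma_i,\sigma_j),\qquad P=V_x(\sigma)-f^lp_l.\tag{4}$$
The definition of $\mathcal A$ gives $E_{ij}=E_{ji}$ identically. Hence the FBI equations are
$$E_{ij}=0,\qquad P=0.\tag{5}$$
They are invariant under changes of the coordinates $\xi$. We write $E^k_{ij}$, $P^k$ and $p^k_j$ for components.

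**Problem formulation.** Find smooth $(K,g,U)$ on a connected open set, with $g$ symmetric and nonsingular, such that (5) holds for $\xi=x$ and $\sigma=\mathrm{col}(x,K(x))$. We call this a *solution*. It is *regular* if
$$S=M_{xx}+M_{xy}K'$$
is invertible. For $d=1$, $S$ is the function $\mathfrak s$ of [1].

A constant $K$ always gives a solution, with $g=M_{xx}$ and $U=V(\cdot,K)$. It merely locks the actuators, so it cannot balance an equilibrium at which $V_{xx}$ has a negative eigenvalue.

System (5) has $d(\ell+d+1)$ equations for $m+\ell+d+1$ functions, which suggests the value $m_\star$. This count proves neither direction. The locked solutions show that the equations can be dependent, and (5) is not in Cauchy–Kovalevskaya form.

## III. Main results

Fix closed balls $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ centred at the origin. Let $\mathcal S$ be the set of smooth pairs $(M,V)$ on $X\times Y$ satisfying A1, with the $C^\infty$ topology.

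**Proposition 1.** *Let $d\ge2$ and $1\le m<m_\star$. For every system in an open and dense subset of $\mathcal S$, every solution whose graph lies in $X\times Y$ has $K$ constant.*

*Proof.* For fixed $(K,g,U)$, the expressions (4) are linear in $(M,V)$. We compare the number of conditions they put on a high jet of $(M,V)$ with the number of possible jets of $(K,g,U)$. Greek indices run from $1$ to $d-1$.

*Step 1: three cases.* Suppose $K$ is not constant. Restrict it to an open set where $K'$ has constant rank $\rho\ge1$. If $\rho=d$, restrict further so that the span of all $K_i$ and $K_{\alpha\beta}$ has constant dimension $d+\nu$, where $0\le\nu\le\ell$. Choose a point there and translate it, and its image under $K$, to the origin. If $\rho=d$, fix a set $I$ of $\nu$ pairs $\alpha\le\beta$ such that
$$K_1,\dots,K_d,\qquad K_{\alpha\beta}\quad((\alpha,\beta)\in I)\tag{6}$$
is a basis of that span near the origin.

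Define $n_u$ and $n_e$ as follows.

| Case | $n_u$ | $n_e$ | $n_e-n_u$ |
|---|---|---|---|
| (i) $\rho<d$ | $\rho+\ell+d+1$ | $\rho+\ell+d+2$ | $1$ |
| (ii) $\rho=d,\ \nu<\ell$ | $\nu+\ell+2d+1$ | $d+d^2+\ell+(d-1)\nu$ | $d^2-d-1+(d-2)\nu$ |
| (iii) $\rho=d,\ \nu=\ell$ | $m+\ell+d+1$ | $d(\ell+d+1)$ | $m_\star-m$ |

In each case $n_e>n_u$.

*Step 2: counting the unknowns.* Let $N=\binom{r-1+d}{d}$, the dimension of the space of $(r-1)$-jets of one function of $x$. The space of $(r+1)$-jets has dimension $N+O(r^{d-1})$. We claim that the $(r+1)$-jets of all triples $(K,g,U)$ in a given case lie in a semialgebraic set of dimension at most $n_uN+O(r^{d-1})$.

The pair $(g,U)$ consists of $\ell+d+1$ functions, so case (iii) is immediate.

In case (i), the constant rank theorem expresses $m-\rho$ components of $K$ as functions of the other $\rho$. These functions have at most $d-1$ variables, so their jets contribute $O(r^{d-1})$ parameters. The jet of $K$ depends polynomially on these parameters and on the jets of the $\rho$ components.

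In case (ii), select $d+\nu$ components of $K$ on which the vectors (6) have a nonzero minor. Some $K_{\alpha\beta}$ with $(\alpha,\beta)\notin I$ is a combination of (6). By Cramer's rule, the coefficients are rational functions of the first and second derivatives of the selected components. Each remaining component therefore solves a scalar linear second-order equation determined by the selected ones, in which $\partial_\alpha\partial_\beta$ has coefficient one.

The principal part at the origin, being nonzero, maps homogeneous polynomials of each degree onto those of degree two less. By triangularity, the operator maps $(r+1)$-jets onto $(r-1)$-jets. Its kernel has dimension $O(r^{d-1})$. There are only finitely many choices of indices, so the claim follows.

*Step 3: counting the equations.* Fix $(K,g,U)$. We claim that some $n_e$ components of $(E,P)$ can be made equal to arbitrary formal power series by choosing formal series $M(x)=M(x)^\top$ and $V(x,y)$. Positivity of $M$ is ignored in this linear statement. Since $E$ does not contain $V$, we choose $M$ first.

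Let $G_{ij}=\sigma_i^\top M\sigma_j$, and let $\mu_j\in\mathbb R^m$ consist of the last $m$ entries of $M\sigma_j$. The $\sigma_i$ and the coordinate vectors of $y$ form a basis, so any symmetric $G$ and any $\mu_1,\dots,\mu_d$ come from some $M$. Using A1 and symmetrizing (4), we obtain
$$p^k_j=G_{kj}-K_k\cdot\mu_j,\tag{7}$$
$$2E^k_{ij}=\partial_ip^k_j+\partial_jp^k_i-2\Gamma^l_{ij}p^k_l-\partial_kG_{ij}+K_{ki}\cdot\mu_j+K_{kj}\cdot\mu_i.\tag{8}$$
We will use that a first-order linear system solved for the $x_d$-derivatives of its unknowns has a formal solution, by recursion on powers of $x_d$.

In case (i), order the coordinates so that $K_1,\dots,K_\rho$ are independent. Take $\mu_1=\phi K_1/|K_1|^2$ and $\mu_j=0$ for $j>1$. Substitute (7) in (8). The terms containing $x_d$-derivatives of the unknowns $(G,\phi)$ are
$$(2-\delta_{kd})\partial_dG_{kd}\ \text{ in }2E^k_{dd},\qquad -\partial_dG_{\alpha\beta}\ \text{ in }2E^d_{\alpha\beta},\qquad \partial_dG_{11}-\partial_d\phi\ \text{ in }2E^1_{1d}.$$
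These $d+\ell+1$ components can therefore be assigned.

In cases (ii) and (iii), take as unknowns $G$, $p$ and the $(d-1)\nu$ functions
$$\eta_{\alpha\beta,\gamma}=K_{\alpha\beta}\cdot\mu_\gamma,\qquad(\alpha,\beta)\in I.$$
By (7) and the independence of (6), they can be chosen freely, with $\mu$ a linear function of them.

Consider the components $E^\gamma_{\alpha\beta}$, which contain no $x_d$-derivatives of the unknowns. For $G=p=0$, twice these components equal $T_{\gamma\alpha\beta}+T_{\gamma\beta\alpha}$, where $T_{\gamma\alpha\beta}=K_{\gamma\alpha}\cdot\mu_\beta$. If they all vanish, $T$ is symmetric in its first two indices and skew in its last two. This forces $T=0$, and hence $\eta=0$. So the matrix multiplying $\eta$ has full column rank. We may assign $(d-1)\nu$ of these components and solve algebraically for $\eta$, without introducing $x_d$-derivatives.

Now set $G_{dj}=0$ for all $j$. The $x_d$-derivatives of the remaining unknowns appear as
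$$(1+\delta_{jd})\partial_dp^k_j\ \text{ in }2E^k_{dj},\qquad-\partial_dG_{\alpha\beta}\ \text{ in }2E^d_{\alpha\beta}.$$
This assigns $d^2+\ell$ more components.

Finally, take $V=W(x)+(y-K(x))\cdot\psi(x)$. On the graph of $K$,
$$V_{x_k}=\partial_kW-K_k\cdot\psi.$$
If $\rho=d$, the choice of $\psi$ assigns all $d$ components of $P$. If $\rho<d$, write $K_d=\sum_{k\le\rho}c_kK_k$. Then $P^d-\sum c_kP^k$ does not contain $\psi$, and is assigned by solving for $\partial_dW$. Afterwards $\psi$ assigns $P^1,\dots,P^\rho$. The total is $n_e$ in each case.

*Step 4: genericity.* Let $\mathcal J$ be the vector space of $r$-jets of pairs $(M(x),V(x,y))$ at a point. The $(r-1)$-jet of $(E,P)$ is a linear function on $\mathcal J$, whose coefficients are rational in the $(r+1)$-jet of $(K,g,U)$. By Step 3 its rank is at least $n_eN$.

In each case, intersect the set from Step 2 with this semialgebraic rank condition, and take the union of the corresponding kernels. By F1 in the Appendix, the union is semialgebraic and has codimension at least
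$$(n_e-n_u)N-O(r^{d-1})\ \ge\ \frac{r^d}{d!}-O(r^{d-1}).$$
Fix $r$ so that this exceeds $n$ in all cases, and let $\Sigma\subset\mathcal J$ be the closure of the union over the cases. A system with a nonconstant solution has its $r$-jet in $\Sigma$ at some point of $X\times Y$.

The systems whose jets avoid $\Sigma$ form an open set, because $X\times Y$ is compact. For density, add to a given system a pair of polynomials of degree at most $r$, the matrix part depending only on $x$. A perturbation is determined smoothly by a point $q$ and the resulting jet at $q$. The perturbations that meet $\Sigma$ are thus a smooth image of $(X\times Y)\times\Sigma$, whose dimension is less than $\dim\mathcal J$. They have measure zero. ∎

The next result shows that $m_\star$ cannot be increased.

**Proposition 2.** *Let $d\ge2$, $m\ge m_\star$ and $\lambda_1,\dots,\lambda_d>0$. Consider analytic systems near $q=0$ satisfying A1 and $V_x(0)=0$. There is a polynomial $\Delta$ in finitely many Taylor coefficients of $(M,V)$ at $0$, not identically zero on this class, such that the following hold whenever $\Delta\ne0$.*

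*(a) There is a regular analytic solution near $x=0$ with $K(0)=0$, $K'(0)\neq0$ and $g>0$. The potential $U$ has a nondegenerate minimum at $0$, and the linearized target has frequencies $\sqrt{\lambda_1},\dots,\sqrt{\lambda_d}$.*

*(b) An analytic feedback makes the origin of (2) Lyapunov stable. Nearby trajectories converge exponentially to the constraint manifold, and their target energy has a limit. If no ratio $\sqrt{\lambda_k/\lambda_i}$ with $k\ne i$ is an integer, the manifold contains $d$ one-parameter families of periodic orbits.*

*Proof.* Equations (5), with values in $\mathbb R^d$, also make sense for $\xi\in\mathbb R^j$ and a $j\times j$ matrix $g$. Call an analytic germ $(\sigma,g,U)$ satisfying them, with $\sigma(0)=0$ and $g>0$, a *partial solution in $j$ variables*. For $j=0$ the only condition is $V_x(0)=0$. We add one variable at a time.

*Step 1: an extension criterion.* Take a partial solution in $j<d$ variables, and let Greek indices run from $1$ to $j$. For $w\in\mathbb R^n$ put
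$$\begin{aligned}B_{\alpha\beta}w={}&(D_{\sigma_\alpha}\mathcal A)(w,\sigma_\beta)+(D_{\sigma_\beta}\mathcal A)(\sigma_\alpha,w)-(D_w\mathcal A)(\sigma_\alpha,\sigma_\beta)\\&+\mathcal A(w,\sigma_{\alpha\beta})+\mathcal A(\sigma_{\alpha\beta},w)-\Gamma^\delta_{\alpha\beta}\mathcal A(w,\sigma_\delta).\end{aligned}$$
Given an analytic $\chi(\xi)\in\mathbb R^d$, consider the linear algebraic equations for $w$, a symmetric matrix $c$ and a scalar $\theta$:
$$\begin{aligned}\omega w&=\chi,\\ \mathcal A(\sigma_\alpha,w)&=\partial_\alpha\chi,\\ B_{\alpha\beta}w+\tfrac12c_{\alpha\beta}\chi&=\partial_\alpha\partial_\beta\chi\qquad(\alpha\le\beta),\\ V_{xq}w-f^\delta\mathcal A(w,\sigma_\delta)-\theta\chi&=0.\end{aligned}\tag{9}$$
Let $\mathcal L(\xi)$ be their matrix.

*Claim.* Suppose $\mathcal L(0)$ has full row rank and $(w,c,\theta)(\xi)$ is an analytic solution of (9). Then the partial solution extends to the variables $(\xi,s)$, with inertia matrix $\mathrm{diag}(g(\xi,s),1)$ and
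$$\sigma_s=w,\quad\partial_sg=0,\quad\partial_s^2g=c,\quad\partial_sU=0,\quad\partial_s^2U=\theta\qquad\text{at }s=0.\tag{10}$$

Steps 2 and 3 prove the claim. The index $l$ now includes $s$. For an inertia matrix of this form,
$$\Gamma^l_{ss}=\Gamma^s_{s\alpha}=0,\qquad\Gamma^s_{\alpha\beta}=-\tfrac12\partial_sg_{\alpha\beta},\qquad\Gamma^\delta_{s\alpha}=\tfrac12g^{\delta\beta}\partial_sg_{\beta\alpha}.$$

*Step 2: the initial data.* We show that any extension satisfying (10) has
$$E_{\alpha\beta}=E_{\alpha s}=\partial_sE_{\alpha\beta}=0,\qquad P=\partial_sP=0\qquad\text{at }s=0.\tag{11}$$
The equations $E_{\alpha\beta}=P=0$ are inherited, since $\Gamma^s_{\alpha\beta}=f^s=0$ there. The first two lines of (9) give $p_s=\chi$ and $E_{\alpha s}=0$. By symmetry $E_{s\alpha}=0$, that is, $\partial_sp_\alpha=\mathcal A(w,\sigma_\alpha)$. Consequently
$$\partial_sE_{\alpha\beta}=\partial_\alpha[\mathcal A(w,\sigma_\beta)]-\partial_s[\mathcal A(\sigma_\alpha,\sigma_\beta)]-\Gamma^\delta_{\alpha\beta}\mathcal A(w,\sigma_\delta)+\tfrac12c_{\alpha\beta}\chi.$$
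On expansion, the terms $\mathcal A(\partial_\alpha w,\sigma_\beta)$ cancel. Eliminate $\mathcal A(\sigma_\alpha,\partial_\beta w)$ by differentiating the second line of (9). This leaves
$$\partial_sE_{\alpha\beta}=B_{\alpha\beta}w+\tfrac12c_{\alpha\beta}\chi-\partial_\alpha\partial_\beta\chi=0.$$
Finally, $\partial_sf^\delta=0$ and $\partial_sf^s=\theta$, so $\partial_sP$ is the left side of the last line of (9).

*Step 3: evolution in $s$.* Consider, for $\alpha\le\beta$, the following consequences of (5):
$$E_{ss}=0,\tag{12a}$$
$$\partial_\alpha E_{ss}-\partial_sE_{\alpha s}=0,\tag{12b}$$
$$\begin{aligned}&\partial_s^2E_{\alpha\beta}-\partial_s\partial_\alpha E_{s\beta}-\partial_s\partial_\beta E_{\alpha s}+\partial_\alpha\partial_\beta E_{ss}\\&\qquad+\Gamma^l_{\alpha\beta}\partial_sE_{sl}-\Gamma^\delta_{s\beta}\partial_sE_{\alpha\delta}-\Gamma^\delta_{s\alpha}\partial_sE_{\beta\delta}=0,\end{aligned}\tag{12c}$$
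$$\partial_s^2P+f^l\partial_sE_{sl}=0.\tag{12d}$$
They have order at most three in $g$ and $U$. They have order only two in $\sigma$, as follows by inserting (4) with the indices in the order written:

- In (12b), the terms $\partial_\alpha\partial_sp_s$ cancel.
- In the first line of (12c), the third derivatives of $p$ cancel. Each of $\mathcal A(\sigma_{ss\alpha},\sigma_\beta)$, $\mathcal A(\sigma_\alpha,\sigma_{ss\beta})$, $\mathcal A(\sigma_{s\alpha\beta},\sigma_s)$ and $\mathcal A(\sigma_s,\sigma_{s\alpha\beta})$ occurs twice, with opposite signs.
- The second line of (12c) removes the terms $\Gamma\,\partial^2p$ left by the first.
- In (12d), the terms $f^l\partial_s^2p_l$ cancel.

The equations are affine in $Z=(\sigma_{ss},\partial_s^3g,\partial_s^3U)$. Write them as $\Lambda Z+\Psi=0$. On the data (10), the four blocks of $\Lambda Z$ are
$$\begin{gathered}\omega\sigma_{ss},\qquad\mathcal A(\sigma_\alpha,\sigma_{ss}),\\B_{\alpha\beta}\sigma_{ss}+\tfrac12(\partial_s^3g_{\alpha\beta})\chi+c_{\alpha\beta}\,\omega\sigma_{ss},\\V_{xq}\sigma_{ss}-f^\delta\mathcal A(\sigma_{ss},\sigma_\delta)-(\partial_s^3U)\chi-2\theta\,\omega\sigma_{ss}.\end{gathered}$$
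So $\Lambda$ is obtained there from $\mathcal L$ by adding multiples of the first block row to the others. In particular, $\det\Lambda\Lambda^\top=\det\mathcal L\mathcal L^\top\ne0$ at the origin. By F2, with orders $2,3,3$, the system
$$Z=-\Lambda^+\Psi\tag{13}$$
has a unique analytic solution with the given initial data. This solution satisfies (12).

Now (12a), (12b) and (11) give $E_{sl}\equiv0$. Then (12c) is a homogeneous linear ordinary differential system in $s$ for the $E_{\alpha\beta}$, and (12d) reads $\partial_s^2P=0$. Their initial data vanish by (11). Hence $E=P=0$, which proves the claim.

*Step 4: a rule for the choices.* Let $e_i^0\in\mathbb R^n$ be the sum of the coordinate vectors of $x_i$ and $y_i$ for $i<d$, and let $e_d^0$ be the coordinate vector of $x_d$. Assuming that $N_i=V_{xq}(0)-\lambda_i\omega(0)$ has rank $d$, put
$$e_i=(I_n-N_i^+N_i)e_i^0,\qquad\text{so that }N_ie_i=0.$$
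At stage $j$, let $\chi$ be the polynomial of degree at most two satisfying, at $\xi=0$,
$$\chi=\omega e_{j+1},\qquad\partial_\alpha\chi=\mathcal A(\sigma_\alpha,e_{j+1}),\qquad\partial_\alpha\partial_\beta\chi=B_{\alpha\beta}e_{j+1}\quad(\alpha\le\beta).$$
Inductively $f(0)=0$, so $v_0=(e_{j+1},0,\lambda_{j+1})$ solves (9) at the origin. With $h(\xi)$ the right side of (9), choose
$$(w,c,\theta)=v_0+\mathcal L^+(h-\mathcal Lv_0).$$
If all the rank conditions hold, $d$ stages produce a solution of (5) for which, by (10),
$$\sigma_i(0)=e_i,\quad g(0)=I_d,\quad\nabla U(0)=0,\quad\nabla^2U(0)=\mathrm{diag}(\lambda_1,\dots,\lambda_d).\tag{14}$$

*Step 5: one system on which the rule succeeds.* Write $y=\mathrm{col}(y_1,\dots,y_{d-1},\zeta)$. Since $m\ge m_\star$, the space of $\zeta$ has dimension at least $(d-1)(d+\ell)$. Choose in it a linearly independent family
$$a_{k\alpha}\quad(k\le d,\ \alpha<d),\qquad b_{k\alpha\beta}\quad(k<d,\ \alpha\le\beta<d).\tag{15}$$
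Put $b_{d\alpha\beta}=b_{\alpha,\beta,d-1}$ for $\alpha\le\beta\le d-2$. Extend $b$ symmetrically in its last two indices, and by zero elsewhere. For $\alpha<d$ let
$$\varphi_\alpha(x)=\sum_ka_{k\alpha}x_k+\tfrac12\sum_{k,i}(b_{ki\alpha}+b_{ik\alpha}-b_{\alpha ki})x_kx_i.$$
Then $\partial_k(\partial_\alpha\varphi_\beta+\partial_\beta\varphi_\alpha)=2b_{k\alpha\beta}$. Consider the system with
$$\begin{aligned}\tfrac12\dot q^\top M\dot q&=\tfrac12|\dot q|^2+\sum_{\alpha<d}\dot y_\alpha\,\varphi_\alpha(x)\cdot\dot\zeta,\\V&=\tfrac12\sum_k\lambda_kx_k^2-\sum_{\alpha<d}(x_\alpha-y_\alpha)^2+x_d\,a_{1,d-1}\cdot\zeta.\end{aligned}\tag{16}$$
It satisfies A1 near $0$. Here $\omega=[I_d\ \ 0]$, each $N_i$ has rank $d$, and $e_i=e_i^0$. The form $\mathcal A$ vanishes identically on pairs of vectors with no $\zeta$-component. Hence, for every $j\le d$,
$$\sigma=\sum_{i\le j}\xi^ie_i^0,\qquad g=I_j,\qquad U=\tfrac12\sum_{i\le j}\lambda_i(\xi^i)^2\tag{17}$$
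is a partial solution.

Apply the rule to (17). The function $\chi$ is the $(j+1)$st unit vector of $\mathbb R^d$. The $k$th rows of the four blocks of $\mathcal L(0)(w,c,\theta)$ are
$$w_{x_k},\qquad\tfrac12a_{k\alpha}\cdot w_\zeta,\qquad b_{k\alpha\beta}\cdot w_\zeta+\tfrac12c_{\alpha\beta}\delta_{k,j+1},$$
$$\lambda_kw_{x_k}-\theta\delta_{k,j+1}+\begin{cases}2(w_{y_k}-w_{x_k}),&k<d,\\a_{1,d-1}\cdot w_\zeta,&k=d.\end{cases}$$
The variable $w_x$ assigns the first block, $c$ assigns the rows $k=j+1$ of the third, and the $w_{y_k}$ assign the rows $k<d$ of the fourth.

If $j=d-1$, then $\theta$ assigns the last row. The remaining rows pair $w_\zeta$ with exactly the vectors (15).

If $j\le d-2$, the remaining rows pair $w_\zeta$ with $a_{1,d-1}$, the $a_{k\alpha}$ with $\alpha\le j$, and the $b_{k\alpha\beta}$ with $k\neq j+1$ and $\alpha\le\beta\le j$. By the definition of $b_{d\alpha\beta}$, these are distinct members of (15).

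So $\mathcal L(0)$ has full row rank in both cases. Moreover, $v_0$ solves (9) for every $\xi$. The next member of (17) has the data (10) and solves (12) with $Z=0$, so it solves (13). By uniqueness the rule returns that member. The rule therefore succeeds on (16) at every stage.

*Step 6: generic systems.* The Taylor coefficients of the solution of (13) are found by repeated differentiation at the origin. By induction, each coefficient produced by the rule is a polynomial in finitely many Taylor coefficients of $(M,V)$ and in the reciprocals of the determinants $\det N_iN_i^\top$ and $\det\mathcal L(0)\mathcal L(0)^\top$ already used. The next determinant has the same form.

Clear denominators in these finitely many determinants. Do the same for $\det(\omega(0)[e_1\cdots e_d])$, the determinant of the $x$-block of $[e_1\cdots e_d]$, and the $y_1$-entry of $e_1$. Let $\Delta$ be the product of the resulting polynomials. Step 5 shows that $\Delta\ne0$ on (16).

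Whenever $\Delta\ne0$ the rule succeeds, and $x$ is a local coordinate on the image of $\sigma$. That image is the graph of a function $K$ with $K'(0)\ne0$ and $S(0)$ invertible. With (14), this proves (a).

*Step 7: the closed loop.* Write the passive equation as $M_{xx}\ddot x+M_{xy}u+F(q,\dot q)=0$. Let $z_1=y-K(x)$ and $z_2=\dot y-K'\dot x$. For $\gamma_1,\gamma_2>0$, use the matrix form of the controller of [1]:
$$u=v-K'S^{-1}(F+M_{xy}v),\qquad v=K''(\dot x,\dot x)-\gamma_1z_1-\gamma_2z_2.$$
Substitution gives $\ddot x=-S^{-1}(F+M_{xy}v)$, and so
$$\dot z_1=z_2,\qquad\dot z_2=-\gamma_1z_1-\gamma_2z_2.$$
On $z=0$ the dynamics are (3).

The energy $\mathcal H=\frac12\dot x^\top g\dot x+U(x)-U(0)$ is positive definite near the origin, and its derivative vanishes on $z=0$. Thus $|\dot{\mathcal H}|\le C|z|$ on a compact neighbourhood. While a trajectory stays there,
$$\mathcal H(t)\le\mathcal H(0)+C'|z(0)|.$$
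Trajectories starting close enough to the origin therefore never leave, and the origin is stable. Since $\dot{\mathcal H}$ is integrable, $\mathcal H$ converges. The periodic orbits come from F3. ∎

**Remark 1.** For $m\ge m_\star$ the conclusion of Proposition 1 is false. Extend the germ (16) to an element of $\mathcal S$. Since $V_{xq}(0)$ has rank $d$, every nearby system has a point near $0$ where $V_x=0$ and $\Delta\ne0$. Every analytic system in this open set has a nonconstant solution, and analytic systems are dense.

**Remark 2.** Both propositions also hold in the class where $M$ depends on all of $q$. Enlarging $\mathcal J$ cannot decrease the ranks in the first proof. The construction in the second does not use A1.

## IV. Discussions

**D1)** For $d=1$ the formula gives $m_\star=0$, in agreement with the free choice of $\mathfrak s$ in [1]. The obstruction found in [5] is global and concerns a given closed constraint curve. The obstruction in Proposition 1 is local and concerns all nonconstant $K$ at once.

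**D2)** The reduced dynamics are always Lagrangian when the control accelerations are orthogonal to the constraint [6, Prop. 5.2]. For (1) this means that $K$ is constant. Below $m_\star$, this sufficient condition is therefore also necessary for graph constraints of a generic system. From $m_\star$ on, it is not.

**D3)** A related problem is to make the whole closed loop Lagrangian. Auckly and Kapitanski [7] exhibit a system with two passive joints whose matching equations have only basic solutions. Ng, Chang and Labahn [8] obtain existence conditions for two passive joints from the formal theory of PDEs. The unknown there is an energy on the full state space. Here the submanifold is unknown too, and a Lagrangian is required only on it.

**D4)** The proof strategies come from isometric embedding. Comparing dimensions of jet spaces is the classical way to bound the embedding dimension from below [11]. Adding one geodesic coordinate at a time goes back to the Janet–Cartan theorem [9], [10], and the first line of (12c) is the Saint-Venant operator. The parts specific to our problem are the rank estimates for degenerate $K$ under A1, the systems (9) and (12), and the model (16).

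**D5)** Proposition 1 limits a design method and does not rule out orbital stabilization by other means. It does not cover targets with fewer than $d$ degrees of freedom, gyroscopic or dissipative targets, or constraints that are not graphs over $x$. Particular systems can also have nonconstant solutions below the threshold, as Section V-B shows.

## V. Illustrative examples

### A. Multi-link pendulum on a cart

A generic statement does not decide any particular model, so we treat the standard benchmark directly. A planar serial chain of $d$ passive links is mounted on an actuated cart with position $y$. Let $x_k$ be the angle of link $k$ from the upward vertical. The passive equations are
$$\sum_ja_{kj}\big[\cos(x_k-x_j)\ddot x_j+\sin(x_k-x_j)\dot x_j^2\big]+c_k\cos x_k\,\ddot y=g_0c_k\sin x_k.\tag{18}$$
Here $g_0>0$ is gravity, $c_k>0$, and $(a_{kj})$ is symmetric and positive definite with positive entries. Assumption A1 holds.

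**Proposition 3.** *Let $d\ge2$, and let $(K,g,U)$ be a regular solution for (18) near $x=0$. Then the linearized reduced dynamics at the upright position have at least $d-1$ positive eigenvalues. If $g>0$, the upright position is a hyperbolic saddle with $d$ unstable modes, so a neighbourhood of it contains no nontrivial periodic orbit.*

*Proof.* We use the classical curvature test for a connection to be metric; see [6] for metrizability in the VHC setting.

Let $A_{kj}=a_{kj}\cos(x_k-x_j)$ and $b_k=c_k\cos x_k$, so that $S=A+bK'$. Let $\Gamma_i$ be the matrix with $(k,j)$ entry $\Gamma^k_{ij}$. Substituting $y=K(x)$ and (3) in (18), and comparing terms quadratic in velocity, gives
$$S\Gamma_i=\partial_iS+Q_i,\qquad(Q_i)_{kj}=\delta_{ij}a_{ki}\sin(x_k-x_i)-\partial_iA_{kj}-(\partial_ib_k)K_j.$$
Note that $Q_i(0)=0$. The curvature matrices are $R_{il}=\partial_i\Gamma_l-\partial_l\Gamma_i+[\Gamma_i,\Gamma_l]$. Cross-differentiation at $x=0$ gives, for $i\neq l$,
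$$SR_{il}=\partial_iQ_l-\partial_lQ_i=a_{il}(\epsilon_i\epsilon_l^\top-\epsilon_l\epsilon_i^\top),$$
where the $\epsilon_i$ are the unit vectors of $\mathbb R^d$. The right side does not depend on $K$.

Each $gR_{il}$ is skew-symmetric. With $T=g(0)S(0)^{-1}$, the matrix $T(\epsilon_i\epsilon_l^\top-\epsilon_l\epsilon_i^\top)$ is therefore skew for all $i\ne l$. Its $(l,l)$ entry gives $T_{li}=0$. Its $(i,l)$ and $(l,i)$ entries give $T_{ii}=T_{ll}$. Hence $S(0)$ is a scalar multiple of $g(0)$, and in particular is symmetric.

For nonzero $v\in\ker K'(0)$ we have $v^\top S(0)v=v^\top A(0)v>0$. This kernel has dimension at least $d-1\ge1$. So $S(0)$ has at least $d-1$ positive eigenvalues, and $S(0)>0$ if $g>0$. The linearized reduced dynamics are
$$S(0)\ddot x=g_0\,\mathrm{diag}(c_1,\dots,c_d)\,x,$$
and both conclusions follow from Sylvester's law of inertia. ∎

The linearized plant does not reveal this obstruction. For two unit point masses on unit rods, take $K=3x_1-8x_2$. Then
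$$A(0)=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad c=\begin{bmatrix}2\\1\end{bmatrix},\qquad\mathrm{diag}(c)^{-1}S(0)=\begin{bmatrix}4&-15/2\\4&-7\end{bmatrix}.$$
The last matrix has eigenvalues $-1$ and $-2$, so the linearized reduced dynamics are two harmonic oscillators. By Proposition 3, no higher-order correction of $K$ makes the nonlinear reduced dynamics of the form (3). The double pendulum example in [6] is different: it constrains one passive angle in terms of the other and leaves the cart position free.

### B. Two passive joints with three or four actuators

For $d=2$, $m=4$ and $(\lambda_1,\lambda_2)=(1,2)$, the model (16) has kinetic and potential energies
$$\tfrac12|\dot q|^2+\dot y_1\big(x_1\dot y_2+x_2\dot y_3+\tfrac12x_1^2\dot y_4\big),\qquad V=\tfrac12x_1^2+x_2^2-(x_1-y_1)^2+x_2y_2.$$
With the actuators locked, the origin is unstable because $V_{x_1x_1}=-1$. The constraint $y=\mathrm{col}(x_1,0,0,0)$ gives instead
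$$\ddot x_1=-x_1,\qquad\ddot x_2=-2x_2.$$
By Remark 1, after any sufficiently small analytic perturbation the constraint can be redesigned, at a nearby equilibrium, with the same linearized frequencies.

Now delete the joint $y_4$. The same constraint still works for the nominal system. By Proposition 1, however, there are arbitrarily small perturbations after which only locked solutions remain near the origin, and their equilibria there are unstable. The fourth joint never moves in the nominal design, yet it is what makes the design problem solvable for all nearby analytic models.

## VI. Conclusions and future work

For constraints $y=K(x)$ and mechanical Lagrangian targets, the design of [1] extends generically to $d\ge2$ passive joints exactly when there are at least $(d-1)(d^2+d+2)/2$ actuators. The lower bound holds for smooth systems. The matching construction is local and requires analyticity.

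We have not determined whether $m_\star$ actuators also suffice for generic smooth systems, or how large the domain of a solution can be. It would also be useful to find the lowest-order obstruction explicitly, so that Proposition 1 becomes a practical test for a given robot.

## Appendix: Classical results used

**F1 (Semialgebraic sets [12]).** A semialgebraic set is a finite union of smooth manifolds, and its closure is semialgebraic of the same dimension. Its image under a semialgebraic map is semialgebraic, of no larger dimension. If the image has dimension at most $a$ and all fibres have dimension at most $b$, the set has dimension at most $a+b$.

**F2 (Cauchy–Kovalevskaya [13]).** Consider $\partial_s^{n_i}u_i=F_i$. Suppose each $F_i$ is analytic, near the initial values, in $(\xi,s)$ and in the derivatives $\partial_s^k\partial_\xi^\kappa u_j$ with $k+|\kappa|\le n_j$ and $k<n_j$. Then analytic data $\partial_s^ku_i|_{s=0}$, $k<n_i$, determine a unique local analytic solution.

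**F3 (Lyapunov centre theorem [14]).** Suppose an equilibrium of an analytic Hamiltonian system has eigenvalues $\pm\mathrm i\Omega_1,\dots,\pm\mathrm i\Omega_d$, with all $\Omega_k>0$. If $\Omega_k/\Omega_j\notin\mathbb Z$ for all $k\ne j$, a one-parameter family of periodic orbits emanates from it, with periods tending to $2\pi/\Omega_j$.
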